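# Telling tumor clones from mixed groups of cells: concentration of density and an instance-optimal test at low coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-cell sequencing misses most mutations of each cell, which makes it hard to decide whether a group of cells belongs to one clone. Benfatti proposed a score for this task, the density of an itemset. He proved that, under destructive noise, it is larger in expectation for a subset of a clone than for a mixed group of the same size. This does not tell when one dataset suffices, or whether a better score exists.

We first replace the expectation with exponential error bounds, valid for every noise strength $p\in(0,1)$ and every clonal composition. We then consider a fixed group of $s$ cells at low coverage: $p$ is known, $p^s$ is bounded away from zero, and an average cell shows at least $\ln s$ mutations in expectation. In this regime an explicit index determines, up to constant factors and for every individual ground truth, whether the data of the group can be told from those of a clone.

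One nearly linear-time test attains this limit. It needs only a constant factor more mutations than a test that is given the ground truth up to the order of rows and columns. In the same regime we determine when density alone suffices, and show that it can lose a factor of order $s/\ln s$.

# Chapter 1. Introduction

This Chapter describes the task (Section 1.1), the model and the results (Section 1.2), and their context (Section 1.3). Section 1.4 gives the outline.

## 1.1 Introduction to the task

A clone is a maximal group of cells with identical mutations. We call a group *pure* if it is contained in a clone, and *mixed* otherwise. The main theoretical result of Benfatti [1, Propositions 4.1.2 and 4.1.4] is that the expected density of $s$ cells equals
$$\delta_0=\frac{1-p}{1-p^s}$$
when they are pure, and is strictly smaller when they are mixed.

The gap is not quantified there, and the variance is left as future work. Section 5.7 of [1] also asks whether the failures seen in experiments are statistical or computational. We study these questions for the task of deciding purity.

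## 1.2 Data model and main result

There are $m$ cells and a finite set $V$ of mutations. Cell $i$ carries a set $G_i\subseteq V$, and these sets form the ground truth $X$. The entries of the observed binary matrix $D=[d_{ij}]$ are independent. We have $d_{ij}=0$ if $j\notin G_i$, and $d_{ij}=1$ with probability $q=1-p\in(0,1)$ if $j\in G_i$. (Our $q$ is written $\bar p$ in [1].) Nothing is assumed about the number of clones, their sizes or their phylogeny.

For a group $B$ of cells, let $x^*(B)=\bigcup_{i\in B}G_i$, and let $x(B)$ be the set of mutations observed in at least one cell of $B$. Fix a group $S$ of $s\ge2$ cells with $x^*(S)\neq\emptyset$. Sums over cells range over $S$ unless stated otherwise. Put
$$N_i=\sum_jd_{ij},\qquad N=\sum_iN_i,\qquad T=|x(S)|.$$
When $T>0$, the *density* is $\delta(S)=N/(sT)$.

We describe the ground truth through
$$M_i=|G_i|,\qquad M=\frac1s\sum_iM_i,\qquad \ell_i=\frac1s\sum_l|G_l\setminus G_i|,\qquad \bar\ell=\frac1s\sum_i\ell_i .$$
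The *impurity* $\varepsilon=\bar\ell/M\in[0,1)$ vanishes exactly when $S$ is pure.

**Definition 1.2.1** (Detectability index). Let
$$u_i=\sqrt{q/M}\,(M_i-M),\qquad v_i=q\sqrt{s/M}\;\ell_i,\qquad \lambda_k=\ln(es/k^2).$$
Let $u_{(k)}$ and $v_{(k)}$ be the $k$-th largest of the $|u_i|$ and of the $v_i$. The *detectability index* is $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$, where
$$\Gamma_1=\frac{(\sum_iv_i)^2}{s}=\varepsilon^2s^2q^2M,\qquad \Gamma_2=\frac{\sum_iu_i^2}{\sqrt s},\qquad \Gamma_3=\max_{1\le k\le\sqrt s}\frac{u_{(k)}^2+v_{(k)}^2}{\lambda_k}.$$

The three terms measure the average impurity, the spread of the numbers of mutations, and the presence of a few unusual cells.

For a constant $\kappa\in(0,1)$, the *low-coverage regime* is
$$p^s\ge\kappa,\qquad qM\ge\ln s.\tag{L}$$
The first condition says that a mutation shared by the whole group is missed with probability at least $\kappa$. The second keeps the expected number of empty rows in a pure group at most one. The realistic parameters of [1, Section 5.8] (45 cells, $q\approx0.02$, tens of thousands of mutations) satisfy (L) with $\kappa\approx0.4$.

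Let $P_X$ be the law of the rows of $S$ after a uniformly random shuffle of rows and columns. Let $n_0$ be an integer nearest to $M$. Let $P_0$ be the corresponding law for a pure group with $n_0$ mutations.

**Theorem 1.2.1.**

1. *Let $p\in(0,1)$, $0<\eta\le1/48$ and $I=sqM\min(1,sq)$. Comparing $\delta(S)$ with $\delta_0-\eta q$ separates pure groups from groups with $\varepsilon\ge48\eta$, with error probability at most $e^{-\eta^2I/48}$.*
2. *Assume (L) and let $\alpha\in(0,1)$. Algorithm 1, given $p,\kappa,\alpha$ and the rows of $S$, rejects a pure group with probability at most $\alpha$. If $\Gamma\ge C_{\kappa,\alpha}$, it rejects with probability at least $1-\alpha$. If $\Gamma_1\ge C_{\kappa,\alpha}$, its density step alone does so.*
3. *Assume (L). For every ground truth, $d_{TV}(P_X,P_0)\le C_\kappa\Gamma^{1/4}$. The two laws of the column sums, which determine $\delta(S)$ and $T$, are within total variation distance $C_\kappa\Gamma_1^{1/4}$.*

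*The constants depend only on their subscripts.*

The three parts are Propositions 4.1.3, 4.3.3 and 5.2.1.

## 1.3 Related work

SBMClone [2] and SECEDO [3] cluster cells from sparse mutation data. Recovery guarantees are known for bipartite block models. With a fixed number of balanced, well-separated clusters and many more columns than rows, exact recovery is achieved when $q^2s|V|$ is at least a large multiple of $\ln s$ [4, 5]. Deciding purity is a different task, and it can require much less data.

## 1.4 Outline

Chapter 2 collects deterministic facts. Chapter 3 reviews the closest results and the tools we borrow. Chapter 4 analyzes density and the new test, Chapter 5 proves the lower bounds, and Chapter 6 concludes.

# Chapter 2. Itemsets and impurity

This Chapter relates the quantities of Section 1.2 to the noiseless itemsets (Section 2.1) and records some consequences of (L) (Section 2.2).

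## 2.1 Basic relations

Let $c_j$ be the number of cells of $S$ that carry mutation $j$. Counting in two ways gives
$$\sum_jc_j=sM,\qquad \sum_jc_j(1-c_j/s)=sM\varepsilon.\tag{2.1}$$

Part (d) of the next lemma controls the itemset of every subgroup by one number per cell. This is the reason why no search over subgroups will be needed.

**Lemma 2.1.1.** *Let $h_i=\ell_i+2|M_i-M|$.*

*(a) $\ell_i\le\ell_l+|G_l\setminus G_i|$ for all $i,l\in S$.*

*(b) $\sum_i|M_i-M|\le2s\bar\ell$ and $|M-n_0|\le\min_i|M_i-M|$. Hence $\sum_ih_i\le5s\bar\ell$ and $(M-n_0)^2\le\bar\ell$.*

*(c) Some $G_0\subseteq V$ with $|G_0|=n_0$ satisfies $\sum_i|G_i\triangle G_0|\le6s\bar\ell$.*

*(d) $\big||x^*(B)|-n_0\big|\le\sum_{i\in B}h_i$ for every non-empty $B\subseteq S$.*

*Proof.* For (a), average $|G_{l'}\setminus G_i|\le|G_{l'}\setminus G_l|+|G_l\setminus G_i|$ over $l'$.

The numbers $g_l=\frac1s\sum_i|G_i\triangle G_l|$ have mean $2\bar\ell$, and $|M_l-M|\le g_l$. Since each $M_i$ is an integer and $|M-n_0|\le1/2$, (b) follows.

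For (c), choose $l$ with $g_l\le2\bar\ell$. Obtain $G_0$ from $G_l$ by adding or removing $|M_l-n_0|\le4\bar\ell$ mutations.

For (d), average $|x^*(B)|\le|G_l|+\sum_{i\in B}|G_i\setminus G_l|$ over $l$. This gives
$$\max_{i\in B}M_i\le|x^*(B)|\le M+\sum_{i\in B}(\ell_i+M_i-M),$$
and we conclude by (b). □

## 2.2 The low-coverage regime

Write $r_c=1-p^c$. Since $p^s\le e^{-sq}$ and $r_c\ge cqp^{c-1}$, condition (L) implies
$$sq\le\ln(1/\kappa),\qquad r_c\ge\kappa cq\ \ (c\le s),\qquad M\ge\ln2,\qquad n_0\ge M/2.\tag{2.2}$$

# Chapter 3. Previous works

This Chapter discusses worst-case tests (Section 3.1) and guarantees for individual instances (Section 3.2). Section 3.3 compares rates and credits the tools used in the proofs.

## 3.1 Worst-case tests

Diakonikolas and Kane [6] and Cai, Ke and Turner [7] give worst-case optimal tests of whether many discrete distributions coincide. Their null distribution is arbitrary. Here the ground truth is binary and $p$ is known, which allows detection below their boundaries. Chhor and Knight [8] study the optimal detection of one planted block in a bipartite graph.

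## 3.2 Individual instances

Elimelech and Huleihel [9] and Yu, Zadik and Zhang [10] study arbitrary subgraphs planted in an Erdős–Rényi graph. The second work shows that star counts are optimal among polynomials of constant degree. In both works the null law is fully specified, whereas the genotype of our pure group is unknown.

Competing with a test that knows the instance up to relabeling is an idea of Acharya et al. [11] and of Blanc, Canonne and Waingarten [12]. The latter obtain a polylogarithmic competitive ratio for uniformity testing. The former show that a polynomial loss is unavoidable for closeness testing. We know of no earlier guarantee of this kind for purity.

## 3.3 General considerations

Consider two clones with $k\le s/2$ and $s-k$ cells. Each has $M$ mutations, of which a fraction $\varphi$ is private. The table gives the order of $\varphi^2q^2M$ required for detection.

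| Method | Required order | Status |
|---|---|---|
| Density, as analyzed in [1] | not given | expectation only |
| Test of [7] | $s/k^2$ | its signal-to-noise condition, evaluated on the multinomial analogue; does not use $p$ |
| Density, this work | $1/k^2$ | necessary and sufficient for density, under (L) |
| Algorithm 1 | $\ln(1+s/k^2)/s$ | sufficient, and necessary for every test, under (L) |

We borrow several tools.

- Conditioning on the observed items is classical in capture–recapture [13]. Density is a relative of the coincidence statistic [14].
- We use a form of higher criticism [15], which was combined with binomial p-values in [16]. The factor $\ln(1+s/k^2)$ is familiar from Gaussian signal detection [17].
- Lemma 4.3.2 is a density-ratio bound of the type studied in [18].
- Lemma 5.1.1 uses the Charlier–Parseval method [19]. It is related to the approximation results of [20, 21].
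- The use of negative association [22] in second-moment bounds follows [23].

# Chapter 4. Proposed test

Section 4.1 studies density at every noise strength. Section 4.2 extends it to a test with four steps, which Section 4.3 analyzes.

## 4.1 Density of an itemset

**Lemma 4.1.1.** *Let $1\le c\le s$, and let $Y$ be a $\mathrm{Bin}(c,q)$ variable conditioned to be positive. Its mean is $\gamma_c=cq/r_c$ and its variance is $\sigma_c^2=\gamma_c(p+cq-\gamma_c)$. Moreover,*
$$\tfrac12q(s-c)\le\gamma_s-\gamma_c\le q(s-c),\qquad \sigma_c^2\le cpq,\qquad \ln\mathbb Ee^{\theta(Y-\gamma_c)}\le2sq\theta^2\quad(|\theta|\le1).$$

*Proof.* The first two moments are those of the binomial divided by $r_c$.

Let $f(y)=y/(1-e^{-y})$. The function $f(y)-y/2=(y/2)\coth(y/2)$ increases, while $f(y)-y=y/(e^y-1)$ decreases. So $1/2\le f'\le1$. Since $\gamma_c=(q/b)f(bc)$ with $b=-\ln p$, the first claim follows.

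Next, $\sigma_c^2-cpq=(\gamma_c-cq)(p-\gamma_c)\le0$, because $\gamma_c\ge\max(1,cq)$.

Finally, tilting the law of $Y$ by $e^{\theta Y}$ replaces $q$ with $qe^\theta/(p+qe^\theta)$, which is at most $eq$ for $|\theta|\le1$. By the variance bound, the cumulant generating function has second derivative at most $ecq\le4sq$ on $[-1,1]$. □

**Proposition 4.1.2.** *Let $x\subseteq x^*(S)$ be non-empty, and let $z=\frac1{|x|}\sum_{j\in x}(1-c_j/s)$. Then*
$$\frac{qz}2\le\delta_0-\mathbb E[\delta(S)\mid x(S)=x]\le qz,\qquad \mathrm{Var}[\delta(S)\mid x(S)=x]=\frac{\sum_{j\in x}\sigma_{c_j}^2}{s^2|x|^2}\le\frac{pq}{s|x|}.$$

*Proof.* Given $x(S)=x$, the column sums $Y_j$, $j\in x$, are independent. Each is distributed as in Lemma 4.1.1 with $c=c_j$. It remains to note that $\delta_0=\gamma_s/s$. □

For a pure group $z$ is always zero, and for a mixed group it is positive with positive probability. Averaging over $x$ therefore recovers both propositions of [1].

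**Proposition 4.1.3.** *Let $0<\eta\le1/48$. Each of the following holds with probability at least $1-e^{-\eta^2I/48}$.*

*(a) If $S$ is pure, then $T>0$ and $\delta(S)>\delta_0-\eta q$.*

*(b) If $\varepsilon\ge48\eta$, then $T>0$ and $\delta(S)<\delta_0-\eta q$.*

*Proof.* We clear the random denominator and apply a Chernoff bound column by column. Put
$$\Xi=N-sT(\delta_0-\eta q)=\sum_{j\in x^*(S)}\xi_j,\qquad \xi_j=\mathbf 1\{Y_j>0\}(Y_j-\gamma_s+\eta sq).$$
The events in (a) and (b) are $\Xi>0$ and $\Xi<0$.

Let $\zeta=\min(1,sq)$ and $\Lambda_c(a)=\ln(1-r_c+r_ce^{-sqa})$. We claim that
$$\Lambda_c(a)\le-cq\zeta a/6\quad(0\le a\le1),\qquad \Lambda_c(a)\le2cq\zeta|a|\quad(-1\le a\le0,\ c\ge s/2).\tag{4.1}$$

Since $\Lambda_c$ is convex and vanishes at zero, it suffices to check the first bound at $a=1$. If $cq\le2$, then $r_c\ge1-e^{-cq}\ge cq/3$ and $1-e^{-sq}\ge\zeta/2$, which gives the bound. If $cq>2$, then $e^{\Lambda_c(1)}\le2e^{-cq}\le e^{-cq/2}$.

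For the second bound, use $\Lambda_c(a)\le sq|a|$ when $sq\ge1$. When $sq\le1$, use $\Lambda_c(a)\le r_c(e^{sq|a|}-1)\le2cq\cdot sq|a|$.

Take $\theta=\eta/4$. In case (a), Lemma 4.1.1 gives $\ln\mathbb Ee^{-\theta\xi_j}\le\Lambda_s(\eta^2/8)$. Summing over the $M$ columns yields $\mathbb P[\Xi\le0]\le e^{-\eta^2I/48}$.

In case (b), the same lemma gives
$$\ln\mathbb Ee^{\theta\xi_j}\le\Lambda_{c_j}(a_j),\qquad a_j=\frac\eta8\Big(1-\frac{c_j}s-3\eta\Big).$$
If $a_j<0$, then $c_j\ge s/2$ and $|a_j|\le3\eta^2/8$. So (4.1) gives $\Lambda_{c_j}(a_j)\le c_jq\zeta(-a_j/6+3\eta^2/4)$ for every $j$. By (2.1),
$$\ln\mathbb P[\Xi\ge0]\le I\Big(-\frac{\eta(\varepsilon-3\eta)}{48}+\frac{3\eta^2}4\Big)\le-\frac{9}{48}\eta^2I.\qquad\square$$

A clustering algorithm chooses its groups after seeing the data. The next statement covers such groups too.

**Corollary 4.1.3.1.** *Suppose that all $m$ cells have at least $M_0$ mutations, that $2\le s_0\le m$, and that*
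$$\eta^2qM_0\min(1,s_0q)\ge96\ln(em/s_0).$$
*With probability at least $1-2e^{-s_0}$, (a) and (b) hold simultaneously for all groups of at least $s_0$ cells.*

*Proof.* There are at most $(em/s_0)^s$ groups of size $s\ge s_0$, and each fails with probability at most $(em/s_0)^{-2s}$. The total is at most $\sum_{s\ge s_0}e^{-s}$. □

## 4.2 The algorithm

Density averages over cells, so it can miss a rare clone. We therefore also compare each cell with the itemset of a separate group of cells, and we examine the row sums.

For an observed value $W$ and a reference variable $B$, let
$$\mathrm{pv}(W;B)=\mathbb P_B[B<W]+U\,\mathbb P_B[B=W],$$
where $U$ is a fresh uniform variable on $[0,1]$. This p-value is uniform if $W$ has the law of $B$. It is stochastically at most uniform if $W$ is stochastically at most $B$.

Set $\beta=\kappa\alpha/68$ and $\tau_k=\beta k^4/s^2$. A list $P_1,\dots,P_{s'}$ of $s'\le s$ p-values is *suspicious* if, for some power of two $k$ with $1\le k\le\sqrt s$,
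$$\#\{i:P_i\le\tau_k\}\ge s'\tau_k+k/4.$$

**Algorithm 1: TEST_PURITY**

*Input:* the rows of $S$, and $p,\kappa,\alpha$. *Output:* accept (pure) or reject (mixed).

1. Reject if $T>0$ and $\delta(S)<\delta_0-\sqrt{q/(\beta sT)}$.
2. Let $\Phi=\sum_iN_i(N_i-1)-N(N-1)/s$. Reject if $\Phi>N\sqrt{2/(\beta s)}$.
3. Fix a split of $S$ into halves $S_1,S_2$ of sizes $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$. Let $L=|x(S_2)|$ and $W_i=\sum_{j\in x(S_2)}d_{ij}$ for $i\in S_1$. Reject if the list of values $\mathrm{pv}(W_i;\mathrm{Bin}(L,q))$ is suspicious. Repeat with the halves exchanged.
4. Form $\lfloor s/2\rfloor$ disjoint pairs of cells uniformly at random. For a pair $\{i,l\}$, let $n'=N_i+N_l$ and $B\sim\mathrm{Bin}(n',1/2)$, and compute $\mathrm{pv}(\min(N_i,N_l);\min(B,n'-B))$. Reject if this list is suspicious.

Accept if no step rejects.

A binomial tail at $W$ is a sum of $W+1$ terms. With sparse rows and hash tables, the algorithm thus takes $O(N+s\log s)$ expected time, counting arithmetic operations and powers at unit cost.

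## 4.3 Analysis

**Lemma 4.3.1.** *(a) A list of independent uniform p-values is suspicious with probability at most $22\beta$.*

*(b) Suppose that, given a $\sigma$-field $\mathcal F$, the p-values are independent and stochastically at most uniform. Let $k\le\sqrt s$ be a power of two, and let $J$ be an $\mathcal F$-measurable set of at most $k$ indices with*
$$\mathbb E\,\#\{i\in J:P_i\le\tau_k\}\ge(1-2\beta)k.$$
*Then the list is suspicious with probability at least $1-24\beta$.*

*Proof.* (a) By Chebyshev's inequality, scale $k$ contributes at most $16s\tau_k/k^2=16\beta k^2/s$. These terms sum to at most $64\beta/3$.

(b) By Markov's inequality, the count inside $J$ is at least $3k/4$, except with probability $8\beta$. Given $\mathcal F$, the count outside $J$ dominates $\mathrm{Bin}(s'-|J|,\tau_k)$. By Chebyshev's inequality it is at least $(s'-k)\tau_k-k/4$, except with probability $16\beta$. As $\tau_k\le1/4$, the total is at least $s'\tau_k+k/4$. □

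In the *Poisson model*, the row sums $N_i$ are replaced by independent Poisson variables with means $\mu_i=qM_i$. We write $\mu=qM$, so that $\mu_i-\mu=u_i\sqrt\mu$.

**Lemma 4.3.2.** *Assume $p^s\ge\kappa$. An event that depends only on the row sums and on independent randomness has probability at most $1/\kappa$ times its probability in the Poisson model.*

*Proof.* It suffices to bound the ratio of the $\mathrm{Bin}(n,q)$ and $\mathrm{Poisson}(nq)$ probabilities by $1/p$. For $n\ge1$ and $0\le k\le n$, the logarithm of the ratio at $k$ is
$$\sum_{t=0}^{k-1}f(t)+n(\ln p+q),\qquad f(t)=\ln\frac{1-t/n}p.$$
The function $f$ decreases and vanishes at $nq$. So the sum is at most $f(0)+\int_0^{nq}f=-\ln p-n(\ln p+q)$. □

**Proposition 4.3.3.** *Assume (L). Algorithm 1 rejects a pure group with probability at most $\alpha$. It rejects with probability at least $1-\alpha$ if $\Gamma\ge C_{\kappa,\alpha}$, and Step 1 alone does so if $\Gamma_1\ge C_{\kappa,\alpha}$.*

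*Proof.* Steps 1 and 2 will account for $\Gamma_1$ and $\Gamma_2$, and Steps 3 and 4 for $\Gamma_3$. We analyze Steps 2 and 4 in the Poisson model and transfer the bounds by Lemma 4.3.2. "Large" means larger than a constant depending only on $\kappa$ and $\alpha$.

*Pure groups.* Step 1 rejects with probability at most $\beta$, by Proposition 4.1.2 and Chebyshev's inequality.

The statistic $\Phi$ is the sum of the kernel $g=\mathbf 1\{\text{same cell}\}-1/s$ over ordered pairs of distinct observed ones. In the Poisson model, given $N$, their cells are independent and uniform. The terms of distinct unordered pairs are then centered and uncorrelated, so $\Phi$ has mean zero and variance at most $2N^2/s$. Thus Step 2 rejects with true probability at most $\beta/\kappa$.

In Step 3, given the other half, each list is independent and uniform. In the Poisson model the same holds in Step 4, given the pairs and their totals. The total error is at most $\beta+\beta/\kappa+44\beta+22\beta/\kappa\le\alpha$.

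*Large $\Gamma_1$.* Apply Proposition 4.1.3 with $\eta=\varepsilon/48$. By (2.2), $\varepsilon^2I=\Gamma_1/\max(1,sq)$ is large. So $\delta(S)<\delta_0-\eta q$, except with probability $\alpha/2$.

Also, $\mathbb ET\ge\kappa sqM\ge\kappa\Gamma_1/(sq)$ is large, and $\mathrm{Var}\,T\le\mathbb ET$. So $T\ge\kappa sqM/2$, except with probability $\alpha/2$. In that case $\beta\eta^2sqT\ge\beta\kappa\Gamma_1/(2\cdot48^2)\ge1$. On both events, Step 1 rejects.

*Large $\Gamma_2$.* Put $\Delta=\sum_i(\mu_i-\mu)^2=\mu\sqrt s\,\Gamma_2\ge\Gamma_2/2$. For a Poisson process, the sum of a symmetric kernel $g$ over ordered pairs of distinct points has mean $\iint g$ and variance $4\int(\int g)^2+2\iint g^2$, with integrals against the intensity [24]. Here $\iint g^2=(1-2/s)\sum_i\mu_i^2+\mu^2\le\sum_i\mu_i^2$. Hence $\mathbb E\Phi=\Delta$ and
$$\mathrm{Var}\,\Phi\le4\sum_i\mu_i(\mu_i-\mu)^2+2\sum_i\mu_i^2\le4\mu\Delta+4\Delta^{3/2}+2s\mu^2+2\Delta.$$
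Thus $\mathrm{Var}\,\Phi/\Delta^2\to0$ uniformly as $\Gamma_2\to\infty$. The threshold of Step 2 has mean $\Delta\sqrt{2/\beta}/\Gamma_2$. By Chebyshev's and Markov's inequalities, Step 2 fails with Poisson probability at most $\kappa\alpha$ for large $\Gamma_2$.

*Large $\Gamma_3$.* We may now assume $\Gamma_1,\Gamma_2\le K_0$, where $K_0$ is the constant needed above, and that $K=\Gamma_3/8$ is large.

Let $k'$ attain the maximum in $\Gamma_3$, and let $k$ be the largest power of two not exceeding $\lceil k'/2\rceil$. Then $k>k'/4$, so $\lambda_k\le4\lambda_{k'}$. One half, say $S_1$, therefore contains a set $O$ of $k$ cells with either $v_i^2\ge K\lambda_k$ throughout $O$, or $u_i^2\ge K\lambda_k$ throughout $O$. We will use
$$\ln(1/\tau_k)\le(2+\ln(1/\beta))\lambda_k.\tag{4.2}$$

*First case: $v_i^2\ge K\lambda_k$ on $O$.* The mean of all the $v_i$ is at most $\sqrt{K_0}$, so $\ell_i\ge6\bar\ell$ on $O$. Both halves have at least $s/3$ cells. For $i\in O$, Lemma 2.1.1(a) gives
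$$\sum_{l\in S_2}|G_l\setminus G_i|\ge s\ell_i/3-s\bar\ell\ge s\ell_i/6.$$
Let $\sigma^2=sq^2M$ and
$$Z_i=qL-W_i=\sum_j\mathbf 1\{j\in x(S_2)\}(q-d_{ij}).$$
The summands are independent, and those with $j\in G_i$ are centered. Using (2.2) and $\mathbb E(q-d_{ij})^2\le q$, we get
$$\mathbb EZ_i\ge\kappa q^2s\ell_i/6=\kappa v_i\sigma/6,\qquad \mathrm{Var}\,Z_i\le q\,\mathbb EL\le\sigma^2.$$
For large $K$, with probability at least $1-2\beta$ we have both $Z_i\ge\kappa v_i\sigma/12$ and $qL\le\sigma^2/\beta$. The binomial Chernoff bound and (4.2) then give
$$P_i\le e^{-Z_i^2/(2qL)}\le e^{-\beta\kappa^2v_i^2/288}\le\tau_k.$$

Given the rows of $S_2$, the $W_i$, $i\in S_1$, are independent with laws $\mathrm{Bin}(|x(S_2)\cap G_i|,q)$. Each is stochastically at most $\mathrm{Bin}(L,q)$. Lemma 4.3.1(b) with $J=O$ shows that Step 3 rejects with probability at least $1-24\beta\ge1-\alpha$.

*Second case: $u_i^2\ge K\lambda_k$ on $O$.* Call a cell $l$ *typical* if $|u_l|\le1$. At most $K_0\sqrt s$ cells are not typical. Moreover, $K\le\sum_iu_i^2\le K_0\sqrt s$ forces $s$ to be large. So each $i\in O$ is paired with a typical cell $l$, except with probability $\beta/2$.

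For such a pair, let $d=|\mu_i-\mu_l|\ge\frac12\sqrt{K\lambda_k\mu}$. By (L), $\mu_l\le3\mu$ and $\mu\ge\lambda_k/3$. Therefore
$$w:=\frac{d^2}{\mu_i+\mu_l}\ge\frac{d^2}{6\mu+d}\ge\min\Big(\frac{d^2}{12\mu},\frac d2\Big)\ge\frac{\sqrt K\lambda_k}{48}.$$
Except with Poisson probability $4/w+\beta\le3\beta/2$, we have $|N_i-N_l|\ge d/2$ and $n'\le(\mu_i+\mu_l)/\beta$. By Hoeffding's inequality and (4.2), the p-value of the pair is then at most $2e^{-\beta w/8}\le\tau_k$.

Now condition on the pairs and their totals. In any pair, $N_i$ has a law $\mathrm{Bin}(n',\theta)$. The likelihood ratio of $|N_i-N_l|=y$ against $\theta=1/2$ is proportional to $\cosh(\frac y2\ln\frac\theta{1-\theta})$, which is nondecreasing in $y$. So every p-value is stochastically at most uniform; this is also immediate if $\theta\in\{0,1\}$ or $n'=0$. The p-values are conditionally independent.

Apply Lemma 4.3.1(b), taking for $J$ the pairs that join a cell of $O$ to a typical cell. Step 4 fails with true probability at most $24\beta/\kappa\le\alpha$. □

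# Chapter 5. Statistical and computational barriers

Section 5.1 prepares two lemmas, and Section 5.2 proves the lower bound for every ground truth. Section 5.3 derives instance optimality. Section 5.4 considers higher coverage. In this Chapter, $C$ denotes constants that depend only on $\kappa$.

## 5.1 Two lemmas

Let $a=(a_{jA})$ be a finite nonnegative array with $\sum_Aa_{jA}\le1$ for each $j$. Give each $j$, independently, type $A$ with probability $a_{jA}$, and no type with the remaining probability. Let $\mathcal L(a)$ be the law of the histogram of types.

**Lemma 5.1.1.** *Let $a,b$ be two such arrays with $\sum_ja_{jA}=\sum_jb_{jA}=\mu_A>0$ for all $A$. Use the norm $\|a\|^2=\sum_{j,A}a_{jA}^2/\mu_A$. If $\|b\|^2\le1-\kappa/2$, then*
$$d_{TV}(\mathcal L(a),\mathcal L(b))\le C\|a-b\|.$$

*Proof.* We may assume $\|a-b\|\le\kappa/8$. Then $a^t=b+t(a-b)$ satisfies $\|a^t\|^2\le1-\kappa/8$ for $t\in[0,1]$.

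Let $Z_A$ be independent complex Gaussians with densities $\frac{\mu_A}\pi e^{-\mu_A|z|^2}$. For a histogram $\mathbf k$, put
$$e_{\mathbf k}=\prod_A(1+Z_A)^{k_A}e^{-\mu_AZ_A}.$$
The substitution $z'=1+z$ in each Gaussian integral shows that the $e_{\mathbf k}$ are orthogonal, with
$$\mathbb E|e_{\mathbf k}|^2=\prod_Ae^{\mu_A}k_A!\,\mu_A^{-k_A}=1/\Pi(\mathbf k),$$
where $\Pi$ is the product of the Poisson laws with means $\mu_A$.

Let $\phi(w)=(1+w)e^{-w}$, $w_j(t)=\sum_Aa^t_{jA}Z_A$ and $F(t)=\prod_j\phi(w_j(t))$. By independence of the types, $F(t)=\sum_{\mathbf k}\mathcal L(a^t)(\mathbf k)\,e_{\mathbf k}$. Cauchy–Schwarz and orthogonality give
$$4d_{TV}^2\le\sum_{\mathbf k}\frac{(\mathcal L(a)(\mathbf k)-\mathcal L(b)(\mathbf k))^2}{\Pi(\mathbf k)}=\mathbb E|F(1)-F(0)|^2\le\sup_t\mathbb E|F'(t)|^2.$$

We have $|\phi(w)|\le e^{|w|^2/2}$ and $|\phi'(w)|\le\sqrt e\,|w|e^{|w|^2/2}$. Hence
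$$|F'(t)|^2\le e\,Q\,\tilde Q\,e^{Q},\qquad Q=\sum_j|w_j(t)|^2,\quad \tilde Q=\sum_j|w_j(1)-w_j(0)|^2.$$
By diagonalization, each of $Q$ and $\tilde Q$ is its mean times a convex combination of standard exponential variables. The means are $\|a^t\|^2$ and $\|a-b\|^2$.

Jensen's inequality therefore gives $\mathbb Ee^{(1+\kappa/8)Q}\le64/\kappa^2$. It also bounds every fixed $L^r$ norm of $Q$ or $\tilde Q$ by a constant times its mean. Hölder's inequality yields $\mathbb E|F'(t)|^2\le C\|a-b\|^2$. □

From now on $\pi$ is a uniform permutation of $S$. We use its negative association [22]: for a real vector $w$ and nonnegative functions $f_i$, all nondecreasing or all nonincreasing,
$$\mathbb E\prod_if_i(w_{\pi(i)})\le\prod_i\mathbb Ef_i(w_{\pi(i)}).\tag{5.1}$$

**Lemma 5.1.2.** *For every $w\in\mathbb R^S$,*
$$\ln\mathbb E\exp\Big(\sum_iw_iw_{\pi(i)}\Big)\le\frac1s\Big(\sum_iw_i\Big)^2+\frac1s\Big(\sum_iw_i^2e^{w_i^2}\Big)^2.$$

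*Proof.* Separate the indices with $w_i\ge0$ from the others by Cauchy–Schwarz, and apply (5.1) to each factor. The left side is at most
$$\frac12\sum_i\ln\Big(\frac1s\sum_le^{2w_iw_l}\Big)\le\frac1{2s}\sum_{i,l}(e^{2w_iw_l}-1).$$
Now use $e^{2yz}-1\le2yz+2y^2z^2e^{y^2+z^2}$. □

## 5.2 The lower bound

**Proposition 5.2.1.** *Assume (L). Then $d_{TV}(P_X,P_0)\le C\Gamma^{1/4}$, and the laws of the column sums are within distance $C\Gamma_1^{1/4}$.*

*Proof.* The idea is to replace the columns of $X$ with $n_0$ independent copies of an averaged column. The Fourier coefficients of that column are given by the itemset sizes $|x^*(B)|$, which Lemma 2.1.1(d) controls.

We may assume that $\Gamma_1$ is smaller than a constant depending on $\kappa$, since otherwise both claims are trivial. Note that $sq\varepsilon=\sqrt{\Gamma_1/M}\le2\sqrt{\Gamma_1}$.

The *type* of a nonzero observed column is the set $A\subseteq S$ of its ones. Both laws are invariant under column permutations, so it suffices to compare the histograms of types.

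*Step 1: averaging the columns.* Let $a_{jA}$ be the probability that column $j$ has type $A$, before shuffling. Put $\mu_A=\sum_ja_{jA}$ and $\nu_A=\mu_A/n_0$. Let $\nu^0_A=q^{|A|}p^{s-|A|}$ be the law of a column carried by all cells. With $G_0$ from Lemma 2.1.1(c), define
$$b_{jA}=\nu_A\mathbf 1\{j\in G_0\},\qquad f_A=\sum_j\big|a_{jA}-\nu^0_A\mathbf 1\{j\in G_0\}\big|.$$

Changing one entry of the ground truth changes the law of its column by at most $q$ in total variation. Hence
$$\frac1{n_0}\sum_{A\ne\emptyset}f_A\le\frac{2q}{n_0}\sum_i|G_i\triangle G_0|\le24sq\varepsilon\le48\sqrt{\Gamma_1}.\tag{5.2}$$
Also $|\mu_A-n_0\nu^0_A|\le f_A$. Omitting types with $\mu_A=0$, we obtain
$$\|b\|^2=\sum_{A\ne\emptyset}\nu_A\le1-p^s+48\sqrt{\Gamma_1}\le1-\kappa/2.$$
In particular, $\nu$ extends to a probability law on all subsets of $S$.

Since $a_{jA}\le q^{|A|}\le\nu_A^0/\kappa$, we have
$$\max_j|a_{jA}-b_{jA}|\le\frac{\mu_A+f_A}{\kappa n_0},\qquad \sum_j|a_{jA}-b_{jA}|\le2\min(\mu_A,f_A).$$
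Multiplying these bounds gives $\|a-b\|^2\le\frac4{\kappa n_0}\sum_Af_A$. By (5.2) and Lemma 5.1.1,
$$d_{TV}(\mathcal L(a),\mathcal L(b))\le C\Gamma_1^{1/4}.\tag{5.3}$$

Shuffling the rows cannot increase this distance. Let $\nu^\pi$ be $\nu$ with its rows permuted. It remains to compare
$$\mathcal Q=\mathbb E_\pi(\nu^\pi)^{\otimes n_0}\qquad\text{with}\qquad\mathcal Q_0=(\nu^0)^{\otimes n_0}.$$

*Step 2: Fourier coefficients.* Let $\rho=q/p$. The functions $\chi_B(d)=\prod_{i\in B}(q-d_i)/\sqrt{pq}$, $B\subseteq S$, form an orthonormal basis of $L^2(\nu^0)$.

On the zero column, $\chi_B=\rho^{|B|/2}$. On column $j$, the mean of $\chi_B$ is zero if $j\in x^*(B)$, and $\rho^{|B|/2}$ otherwise. The function $\chi_B-\rho^{|B|/2}$ vanishes on the zero column, so its $\nu$-mean is $1/n_0$ times the sum of its means over all columns. Thus
$$\mathbb E_\nu\chi_B=-\rho^{|B|/2}\,y(B)/n_0,\qquad y(B)=|x^*(B)|-n_0.$$
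Parseval's identity now gives
$$1+\chi^2(\mathcal Q\|\mathcal Q_0)=\mathbb E_\pi\Big(1+\frac{H(\pi)}{n_0}\Big)^{n_0}\le\mathbb E_\pi e^{H(\pi)},\qquad H(\pi)=\frac1{n_0}\sum_{B\ne\emptyset}\rho^{|B|}y(B)y(\pi B).$$
The inequality holds because the base is an inner product of densities, hence nonnegative.

*Step 3: reduction to single cells.* Let $\psi=M/(pn_0)\le2/\kappa$. The singletons contribute to $H(\pi)$ exactly
$$\psi\sum_iu_iu_{\pi(i)}+\rho s(M-n_0)^2/n_0.$$
The last term is at most $C\sqrt{\Gamma_1}$ by Lemma 2.1.1(b).

For $|B|\ge2$, Lemma 2.1.1(d) gives $y(B)y(\pi B)\le\sum_{i,l\in B}h_ih_{\pi(l)}$. The weights $\rho^{|B|}$ of the sets containing two given cells sum to $\rho^2(1+\rho)^{s-2}=q^2p^{-s}\le q^2/\kappa$. Those of the sets of size at least two containing one given cell therefore sum to at most $sq^2/\kappa$. So these sets contribute at most
$$\frac{q^2}{\kappa n_0}\Big(s\sum_ih_ih_{\pi(i)}+\Big(\sum_ih_i\Big)^2\Big).$$
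Put $t_i=q\sqrt{s/M}\,h_i=v_i+2\sqrt{sq}\,|u_i|$. By Lemma 2.1.1(b), $(\sum_it_i)^2/s\le25\Gamma_1$. Altogether,
$$H(\pi)\le\psi\sum_iu_iu_{\pi(i)}+\frac2\kappa\sum_it_it_{\pi(i)}+C\sqrt{\Gamma_1}.\tag{5.4}$$

*Step 4: column sums.* Let $\bar\nu=\mathbb E_\pi\nu^\pi$. Column sums have the same law under $\mathcal Q$ as under $\bar\nu^{\otimes n_0}$. By Parseval's identity, (5.4) and $\sum_iu_i=0$,
$$1+\chi^2(\bar\nu^{\otimes n_0}\|\mathcal Q_0)=\Big(1+\frac{\mathbb E_\pi H}{n_0}\Big)^{n_0}\le e^{C\sqrt{\Gamma_1}}.$$
Together with (5.3) and $d_{TV}\le\frac12\sqrt{\chi^2}$, this proves the second claim.

*Step 5: the whole matrix.* We may now assume that $\Gamma$ is small. We claim that, for $w\in\{u,v\}$ and any $K>0$ with $K\Gamma\le1/4$,
$$\sum_iw_i^2e^{Kw_i^2}\le C\Gamma\sqrt s.\tag{5.5}$$
Since $w_{(k)}^2\le\Gamma\lambda_k$, the $\lfloor\sqrt s\rfloor$ largest terms sum to at most
$$\Gamma\sum_{k\le\sqrt s}\lambda_ke^{\lambda_k/4}\le\Gamma\sqrt s\int_0^1\ln(e/z^2)\,(e/z^2)^{1/4}\,dz,$$
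and the integral is finite.

Every other entry has $w_i^2\le\Gamma\ln(4e)\le3\Gamma$, so its exponential factor is at most $e$. For $w=u$, these squares sum to at most $\Gamma_2\sqrt s$. For $w=v$, they sum to at most $\sqrt{3\Gamma}\sum_iv_i\le\sqrt3\,\Gamma\sqrt s$. This proves (5.5).

By (2.2), $t_i\le C\max(|u_i|,v_i)$. So (5.5) also holds for $w=t$, for any fixed $K$ and small enough $\Gamma$. Separate the two sums in (5.4) by Cauchy–Schwarz, and apply Lemma 5.1.2 to $\sqrt{2\psi}\,u$ and to $2t/\sqrt\kappa$. We obtain
$$\ln\mathbb E_\pi e^{H(\pi)}\le C(\sqrt{\Gamma_1}+\Gamma_1+\Gamma^2)\le C\sqrt\Gamma.$$
Hence $d_{TV}(\mathcal Q,\mathcal Q_0)\le C\Gamma^{1/4}$, and (5.3) completes the proof. □

## 5.3 Instance optimality

Let $X^{(R)}$ be the ground truth in which every mutation of $X$ is repeated $R$ times. It has the same clones and the same proportions of shared and private mutations.

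**Corollary 5.3.1.** *Assume (L). Suppose that some test, which may depend on $X$ and use unlimited time, satisfies $P_X[\text{reject}]-P_0[\text{reject}]\ge1/3$. Then Algorithm 1 rejects $X^{(R)}$ with probability at least $1-\alpha$ for every $R\ge R_0(\kappa,\alpha)$.*

*Proof.* Proposition 5.2.1 gives $\Gamma(X)\ge(3C)^{-4}$. Repetition preserves (L) and multiplies $\Gamma$ by $R$. Apply Proposition 4.3.3. □

**Remark.** In the example of Section 3.3 we have $u=0$. The value $v_i$ is $\varphi q\sqrt{sM}\,(1-k/s)$ on the small clone and $\varphi q\sqrt{sM}\,k/s$ on the large one. Therefore
$$\Gamma_1\asymp\varphi^2q^2Mk^2,\qquad \Gamma\asymp\frac{\varphi^2q^2Ms}{\ln(1+s/k^2)}.$$
These are the last two rows of the table. Under (L), density is optimal up to constants in this example when $k\ge\sqrt s$. For $k=1$, every test based on column sums needs a factor of order $s/\ln s$ more mutations than Algorithm 1.

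## 5.4 Higher coverage

When $1/s\le q\le1/2$, the exponent of Proposition 4.1.3 has the best possible order in the worst case.

**Proposition 5.4.1.** *Let $1/s\le q\le1/2$ and let $k$ be an integer with $1\le k\le s/2$. Consider the ground truths with $n$ mutations, each absent from exactly $k$ cells. They have $\varepsilon=k/s$ and $I=sqn(1-\varepsilon)$. A test that rejects each of them with probability at least $1/2$ rejects the pure group carrying all $n$ mutations with probability at least $\frac14e^{-4\varepsilon^2I}$.*

*Proof.* Choose the $k$ cells uniformly and independently for each column. Let $B,B'$ be independent uniform $k$-subsets of $S$. Under the pure law, the likelihood ratio of this mixture has second moment
$$\big(\mathbb E\,p^{-|B\cap B'|}\big)^n\le(1+\varepsilon q/p)^{kn}\le e^{4\varepsilon^2I},$$
by (5.1). Apply Cauchy–Schwarz to the rejection event. □

**Remark.** Some restriction on coverage in Corollary 5.3.1 is necessary for efficient tests, if the bipartite planted clique conjecture holds.

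Take $p=1/2$ and an $n\times n$ ground truth of ones with one $b\times b$ block of zeros. Let $b\approx n^{1/3}$, with $n$ and $b$ multiples of a constant $R$. This is $X^{(R)}$ for a ground truth $X$ with a $b\times(b/R)$ zero block. Exhaustive search for such a block among the columns $x(S)$ separates $X$ from every pure group, since $n^{2b}2^{-b^2/R}\to0$.

The complement of the matrix observed from $X^{(R)}$ is a random bipartite graph with a planted $b\times b$ biclique. A polynomial-time test with the guarantee of Corollary 5.3.1 at $p=1/2$, uniformly in $s$, would detect this biclique. That is conjectured to be impossible.

# Chapter 6. Conclusions

The separation in expectation proved in [1] holds with exponential error bounds at every noise strength $p\in(0,1)$. With enough mutations it holds for all large groups at once.

Under (L) and with $p$ known, the index $\Gamma$ determines up to constants whether a given mixed group can be recognized from its own rows. Its first term $\Gamma_1$ does the same for density. A nearly linear-time test attains the limit, so in this regime deciding purity has no computational barrier beyond constant factors.

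We have not optimized the constants or run experiments. The results do not cover unknown or cell-dependent noise, false positives, or the greedy clustering algorithms of [1]. Extending the index to these settings is a natural next step.
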